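# How Many Reverse Reachable Sets Does Fair Influence Maximization Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Welfare-fair influence maximization selects $k$ seeds in an $n$-node network to maximize $\sum_c n_cu_c^\alpha$. Here $n_c$ is the size of community $c$, $u_c$ is its expected influenced fraction, and $\alpha\in(0,1)$ is fixed. We study algorithms that see the network only through reverse reachable (RR) sets, whose roots may be chosen adaptively. Suppose the optimum is at least $\rho n$, where $\rho$ lies between the level that the seeds guarantee by themselves and a small constant.

For every community structure and every constant approximation ratio below one, $\Theta(k\ln(n/k)\rho^{-1/\alpha})$ RR sets are necessary and, with unrestricted computation, sufficient. For ratios below $1-1/e$, a greedy algorithm attains this bound.

For ratio $1-\varepsilon$ with small $\varepsilon$, we find a transition at $\alpha=1/2$. Above it, the optimal dependence on accuracy is $\varepsilon^{-2}$. Below it, the dependence is $\varepsilon^{-1/\alpha}$, provided half of the nodes lie in communities of size at most $n/(24k)$. At $\alpha=1/2$ a logarithmic factor appears, which we determine for balanced communities. Our lower bound also refutes the sample bound stated for the FIMM algorithm of Rui et al. (2023).

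## 1 Introduction

Influence maximization looks for $k$ seeds whose cascade reaches as many nodes as possible [1]. Its scalable algorithms rest on reverse influence sampling (RIS), which draws RR sets and then covers them greedily [2, 3]. The number of RR sets is the central quantity in their analysis.

Maximizing the total spread may leave some communities out. Rahmattalabi et al. [4] therefore proposed the welfare objective $F_\alpha(S)=\sum_c n_cu_c(S)^\alpha$, and Rui et al. [5] brought RIS to it. They expand $u^\alpha$ in a Taylor series, estimate the first $Q$ terms without bias, and give each of the $C$ communities equally many RR sets. For fixed accuracy, their algorithm FIMM is stated to need $O(CQ^2k\ln n)$ RR sets when utilities stay away from one. They name the dependence on $C$ as a limitation and ask for other estimators.

We determine how far a change of estimator, allocation or selection rule can go. Let $L=k\ln(en/k)$ and

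$$
\psi(\varepsilon,z)=\begin{cases}\varepsilon^{-2},&\alpha>1/2,\\ \varepsilon^{-2}\ln\big(2+\min\{1/\varepsilon,\ z/L\}\big),&\alpha=1/2,\\ \varepsilon^{-1/\alpha},&\alpha<1/2.\end{cases}
$$

Our contributions are listed below. The lower bounds concern algorithms that access the network only through RR sets. They assume that the promised optimum $\rho n$ lies between the optimum of the edgeless graph and a small constant times $n$.

- **A tight bound for every community structure.** Every constant ratio requires $\Omega(L\rho^{-1/\alpha})$ RR sets (Theorem 2), and this many suffice (Theorem 1). For $C$ equal communities and small $k/n$, the worst case is $\Theta\big(n\ln(n/k)\max\{1,C/k\}^{1/\alpha-1}\big)$. Fairness therefore starts to cost extra samples when communities outnumber seeds.
- **The dependence on accuracy.** With unrestricted computation, $O(L\rho^{-1/\alpha}\psi(\varepsilon,C))$ RR sets give ratio $1-\varepsilon$. For small $\varepsilon$, Theorem 3 matches this for all structures if $\alpha>1/2$, and for balanced ones if $\alpha=1/2$. If $\alpha<1/2$, it matches whenever half of the nodes lie in communities of size at most $n/(24k)$.
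- **Consequences for existing methods.** Theorem 1 of [5] is false for fixed $Q$. Moreover, fair influence can require polynomially many full simulations even for one-step cascades.

The hardest case is $\alpha=1/2$, the value used in most experiments of [5]. Its logarithm comes from influence hidden at many scales, and the proof must show that adaptive root selection cannot remove it.

**Related Work.** Ordinary influence maximization can now be approximated in nearly linear time for every budget [6, 7]. Sadeh et al. [8] showed that $O(k\tau\varepsilon^{-2}\ln n)$ simulations suffice for $\tau$-step cascades. The closest work to ours is [5], which also has a journal version [9]. Our comments on its statements refer to arXiv:2306.06820. Later papers treat maximin fairness [10] and fair influence blocking [11]. We know of no earlier lower bound on the number of RR sets for the welfare objective.

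Our upper bound combines known ideas. Lemma 1 is the identity behind the Bernoulli factories for $u^\alpha$ of Wästlund [12] and Mendo [13]. The allocation over scales is multilevel Monte Carlo [14], and the search for the unknown optimum follows IMM [3]. One case reuses the estimator of [5].

A transition at $\alpha=1/2$ also occurs in estimating the power sum of a single distribution [15]. Lee and Valiant [16] prove adaptive lower bounds for a different problem about populations of coins. Our lower bounds build on the standard second-moment and truncated-likelihood methods.

## 2 Model and Problem Definition

**Diffusion Model.** In the independent cascade model, each edge of a directed graph on $V$ is live independently with its own probability. A seed set activates the nodes that it reaches along live edges, including the seeds themselves. An RR set with root $v$ consists of the nodes that reach $v$ in a fresh live-edge graph. It meets $S$ with the probability that $S$ activates $v$.

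**Fair Influence.** The $n$ nodes are partitioned into communities $V_1,\dots,V_C$ of sizes $n_c$. The *mass* of $U\subseteq V$ is $w(U)=|U|/n$, and $w_c=n_c/n$. For $1\le k\le n$, put

$$f(S)=F_\alpha(S)/n=\sum_cw_cu_c(S)^\alpha,\qquad f^*=\max_{|S|\le k}f(S).$$

**Community Parameters.** Let

$$\beta=\max_{|S|\le k}\sum_cw_c\big(|S\cap V_c|/n_c\big)^\alpha$$

be the optimum of the edgeless graph. Every graph has $f^*\ge\beta$. The bound $x\le x^\alpha$ on $[0,1]$ and Jensen's inequality give $k/n\le\beta\le(k/n)^\alpha$.

Let $\tilde n$ be the least integer such that at least half of the nodes lie in communities of size at most $\tilde n$. Put $\Gamma=n/\tilde n$. Then $\Gamma\le2C$, and $\Gamma=C$ for equal communities. We call communities *balanced* if $\Gamma=\Omega(C)$.

**Definition 1.** An *RIS algorithm* knows $V$, the communities and all numerical parameters, but not the edges. Each query names a root and receives an independent RR set. The algorithm may be adaptive, randomized and computationally unbounded, and it outputs a set $S$ with $|S|\le k$.

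Let $\theta^*(\rho,\varepsilon)$ be the least $N$ such that some RIS algorithm with at most $N$ queries achieves $f(S)\ge(1-\varepsilon)f^*$ with probability at least $2/3$ on every graph with $f^*\ge\rho$.

The choice $\rho=\beta$ places no restriction on the graph. Implicit constants depend only on $\alpha$ unless stated otherwise.

## 3 Method

We first construct estimators and then prove the lower bounds. Table 1 collects the recurring symbols.

*Table 1: Main symbols.*

| Symbol | Meaning |
|---|---|
| $f,\ f^*$ | Normalized fair influence and its optimum |
| $\beta$ | Optimum of the edgeless graph |
| $\rho$ | Promised lower bound on $f^*$ |
| $C,\ \Gamma$ | Actual and effective number of communities |
| $L$ | $k\ln(en/k)$; there are at most $e^L$ feasible seed sets |
| $\theta^*(\rho,\varepsilon)$ | Optimal number of RR sets |

### 3.1 Fair Influence with Chains of RR Sets

To draw a *chain*, choose a community $c$ with probability $w_c$. Then draw a sequence of independent RR sets with roots uniform in $V_c$. For a seed set $S$, let $T\in\{1,2,\dots,\infty\}$ be the index of the first RR set that meets $S$. Define

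$$g(t)=\prod_{i=1}^{t-1}\Big(1-\frac\alpha i\Big),\qquad g(\infty)=0,\qquad a_t=g(t)-g(t+1)>0.$$

**Lemma 1.** We have $g(t)\le t^{-\alpha}$ and $f(S)=\mathbb E\,g(T)$.

*Proof.* First, $g(t)\le\exp(-\alpha\sum_{i<t}1/i)\le t^{-\alpha}$, and hence $\sum_ta_t=1$. Since $a_t=\alpha(1-\alpha)\cdots(t-1-\alpha)/t!$, the binomial series gives

$$u^\alpha=\sum_{t\ge1}a_t\big(1-(1-u)^t\big)\qquad(0\le u\le1).\tag{1}$$

At $u=u_c(S)$ the right side equals $\sum_ta_t\Pr[T\le t\mid c]=\mathbb E[g(T)\mid c]$. Average over $c$. ∎

We estimate this expectation with many short chains and a few long ones.

**Lemma 2.** Let $\rho\in(0,1]$ and $\varepsilon\in(0,1)$. From $O(L\rho^{-1/\alpha}\psi(\varepsilon,C))$ RR sets with nonadaptive roots, one can construct $\hat f$ such that, on every graph, with probability at least $1-e^{-4L}$,

$$|\hat f(S)-f(S)|\le3\varepsilon\big(\rho+f(S)\big)\quad\text{for all }|S|\le k.\tag{2}$$

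One can also require $\hat f$ to be a weighted coverage function. The count is then unchanged for $\alpha\ne1/2$, and is $O(L\rho^{-2}\varepsilon^{-2}\ln^2(2/\varepsilon))$ for $\alpha=1/2$.

The proof is in the Appendix.

### 3.2 A Sufficient Number of RR Sets

**Theorem 1.** For every community structure, $\rho\in(0,1]$ and $\varepsilon\in(0,1)$,

$$\theta^*(\rho,\varepsilon)=O\big(L\rho^{-1/\alpha}\psi(\varepsilon,C)\big).$$

If $f^*\ge\rho$, greedy selection achieves ratio $1-1/e-\varepsilon$ with the coverage count of Lemma 2. Its running time is polynomial in $n$ and that count.

Neither algorithm needs to be given $\rho$. Without it, the ratio and the count with $\rho=f^*$ hold together with probability at least $1-e^{-2L}$.

*Proof.* If $f^*\ge\rho$, the error in (2) is at most $6\varepsilon f^*$. A maximizer of $\hat f$ therefore has ratio $1-12\varepsilon$. Greedy selection approximates a weighted coverage function within $1-1/e$ [17], so it has ratio $1-1/e-12\varepsilon$. Rescale $\varepsilon$.

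To find $\rho$, try $\rho=1,\frac12,\frac14,\dots$ using the coverage estimator with accuracy $1/30$. Stop when the greedy set has $\hat f\ge2\rho$. By (2), stopping implies $f^*\ge1.9\rho/1.1\ge\rho$. If $\rho\le f^*/4$, the greedy value is at least $(1-1/e)\cdot3.5\rho>2\rho$.

The search thus ends with $f^*/8<\rho\le f^*$, within $4+\log_2(n/k)$ rounds whose costs grow geometrically. Run the algorithm once more with this $\rho$. The total failure probability is at most $(5+\log_2(n/k))e^{-4L}\le e^{-2L}$. ∎

### 3.3 A Necessary Number of RR Sets

**Fact 1.** Let $P_0,P_1$ be laws of independent bits. Suppose they differ in at most $m$ bits, each of which has mean $q\in(0,1/2]$ under $P_0$ and mean $p$ under $P_1$. Then every event $E$ satisfies

$$P_1(E)^2\le\exp\big(2m(p-q)^2/q\big)\,P_0(E).$$

This is Cauchy–Schwarz, since the likelihood ratio has second moment at most $\big(1+\frac{(p-q)^2}{q(1-q)}\big)^m$. The event may also depend on independent internal randomness.

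Fix a set $W$ of *candidates* and a disjoint set of *targets*. For $H\subseteq W$, the graph $G_H$ has an edge from every candidate to every target, and no other edges. An edge has probability $p$ if its tail is in $H$, and probability $q$ otherwise, where $0<q<p\le1/2$.

**Lemma 3.** Let $H$ be random, with $|H|\le k$ and $\Pr[U\subseteq H]\le(\kappa k/n)^{|U|}$ for every $U$. Suppose an RIS algorithm makes at most $N$ queries to $G_H$ and achieves $|S\cap H|\ge\lambda k$ with probability at least $2/3$. If $n/k$ is large enough in terms of $\kappa$ and $\lambda>0$, then

$$N\ge\frac{\lambda q\ln(n/k)}{4(p-q)^2}.$$

*Proof.* A query at a target returns the root and one independent bit per candidate. The law of these bits is the same at every target. Any other query returns only its root. So the data can be taken to be $N$ independent bit vectors, and their laws under $G_H$ and $G_\varnothing$ differ in at most $Nk$ bits.

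When run on $G_\varnothing$, the algorithm produces an output independent of $H$. A union bound over subsets of $S$ then gives $\Pr[|S\cap H|\ge\lambda k]\le2^k(\kappa k/n)^{\lambda k}$. Apply Fact 1 for each $H$, average, and use Jensen's inequality:

$$4/9\le\exp\big(2Nk(p-q)^2/q\big)\,2^k(\kappa k/n)^{\lambda k}.$$

Taking logarithms proves the claim. ∎

**Theorem 2.** For every $\gamma\in(0,1)$ there are $\rho_0,c_0>0$, depending only on $\alpha$ and $\gamma$, with the following property. For every community structure and $\beta\le\rho\le\rho_0$,

$$\theta^*(\rho,1-\gamma)\ge c_0L\rho^{-1/\alpha}.$$

*Proof.* Take $\lfloor n/2\rfloor$ candidates and make all other nodes targets. Let $H$ be a uniform $k$-subset of $W$, so that $\kappa=3$ is valid. Define $p,\lambda,q$ by

$$(kp)^\alpha=16\rho/\gamma,\qquad(2\lambda)^\alpha=\gamma/8,\qquad q=\lambda p.$$

For small $\rho_0$ we have $kp\le1/2$, and $n/k\ge1/\rho_0$ is large.

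The set $H$ activates each target with probability at least $kp/2$. If a fraction $b_c$ of community $c$ consists of targets, then $u_c(H)^\alpha\ge b_c(kp)^\alpha/2$. Hence $f^*\ge(kp)^\alpha/4=4\rho/\gamma$.

If $|S\cap H|<\lambda k$, then $u_c(S)\le|S\cap V_c|/n_c+2\lambda kp$. Subadditivity of $x^\alpha$ gives $f(S)\le\beta+2\rho<\gamma f^*$. A successful algorithm must therefore achieve $|S\cap H|\ge\lambda k$. Lemma 3 gives $N=\Omega(\ln(n/k)/p)$, with a constant depending on $\alpha$ and $\gamma$. ∎

### 3.4 Dependence on the Accuracy

Throughout this subsection, $\beta\le\rho\le\rho_0$ and $0<\varepsilon\le\varepsilon_0$, for sufficiently small constants depending only on $\alpha$. In particular, $n/k$ is large. Lemmas 4–7 are proved in the Appendix.

**Lemma 4.** If $\Gamma<24k$, then $\theta^*(\rho,\varepsilon)=\Omega(L\rho^{-1/\alpha}\varepsilon^{-2})$.

When communities are smaller, we embed $k$ copies of the following game in one graph.

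**Identification Game.** There are $M$ candidates, $D$ groups and two finitely supported laws $\mu_0,\mu_1$ on $[0,1]$. A hidden candidate $h$ is uniform in $[M]$. Hidden biases $p_{v,d}$ are drawn independently, from $\mu_1$ if $v=h$ and from $\mu_0$ otherwise. A query names a group $d$ and receives a fresh $\mathrm{Bernoulli}(p_{v,d})$ bit for every $v$. The player wins by naming $h$.

Set

$$K=\frac8{1-2^{\alpha-1}},\qquad\Delta=192(K+2)\varepsilon\rho,\qquad M=\Big\lfloor\sqrt{n/(12k)}\Big\rfloor.$$

Call the game *separating* if, for each fixed choice of $\omega_1,\dots,\omega_D\in[1/D,2/D]$, with probability at least $11/12$,

$$\sum_d\omega_d\big(p_{h,d}^\alpha-p_{v,d}^\alpha\big)\ge\Delta/2\quad\text{for all }v\ne h.$$

**Lemma 5.** Suppose that $\Gamma\ge24kD$, that both laws are supported on $[0,\rho^{1/\alpha}]$, and that the game is separating. Then it can be won with probability at least $1/8$ using at most $8\theta^*(\rho,\varepsilon)/k$ queries.

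Let $P_i^t$ be the law of $t$ flips of one coin whose bias is drawn from $\mu_i$. Write

$$\chi^2(t)=\sum_x\frac{(P_1^t(x)-P_0^t(x))^2}{P_0^t(x)}.$$

When candidates greatly outnumber groups, this nonadaptive quantity also controls adaptive players.

**Lemma 6.** Suppose that $\mu_0/2\le\mu_1\le2\mu_0$, that $\chi^2(t)\le\xi t$ for all $t$, and that $D\le M^{1/8}$. If $(N+D)\xi\le\frac18\ln M$, then every player with at most $N$ queries wins with probability at most $13M^{-1/4}$.

The next lemma spreads a gap of $\Delta$ over $J$ scales, which reduces the information per flip by a factor of order $J$. Here $\delta_x$ denotes the point mass at $x$.

**Lemma 7.** Let $J\ge4$ and $p_j=4^j\Delta^2$, with $p_J<1$. Define

$$\mu_0=\frac12\delta_0+\frac1{2J}\sum_{j=1}^J\delta_{p_j},\qquad\mu_1=\mu_0+\frac1J\sum_{j=1}^J2^{-j}(\delta_{p_j}-\delta_0).$$

Then $\mu_0/2\le\mu_1\le2\mu_0$, $\ \mathbb E_{\mu_1}\sqrt p-\mathbb E_{\mu_0}\sqrt p=\Delta$, and $\chi^2(t)\le72\Delta^2t/J$.

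**Theorem 3.** There are $\rho_0,\varepsilon_0>0$, depending only on $\alpha$, such that for every community structure, $\beta\le\rho\le\rho_0$ and $0<\varepsilon\le\varepsilon_0$,

$$\theta^*(\rho,\varepsilon)=\Omega(L\rho^{-1/\alpha}\varepsilon^{-2}).$$

If also $\Gamma\ge24k$, then $\theta^*(\rho,\varepsilon)=\Omega\big(L\rho^{-1/\alpha}\psi(\varepsilon,\Gamma)\big)$.

*Proof.* By Lemma 4 we may assume $\Gamma\ge24k$. Note that $k\ln M=\Theta(L)$.

*One scale.* Take $D=1$, $\mu_0=\delta_q$ and $\mu_1=\delta_p$, where $q^\alpha=y$, $p^\alpha=y+\Delta$ and $\Delta\le y\le\rho/2$. This game is separating. Convexity of $x^{1/\alpha}$ gives $p-q\le2^{1/\alpha}q\Delta/y$.

Compare with the law in which all biases equal $q$. By Fact 1, averaged over $h$, the winning probability $s$ after $N$ queries satisfies

$$s^2\le\exp\big(2N(p-q)^2/q\big)/M.$$

Lemma 5 now gives $\theta^*=\Omega(Ly^{2-1/\alpha}\Delta^{-2})$. The choice $y=\rho/2$ yields $\Omega(L\rho^{-1/\alpha}\varepsilon^{-2})$. The choice $y=\Delta$ yields $\Omega(L(\varepsilon\rho)^{-1/\alpha})$.

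*Many scales.* It remains to treat $\alpha=1/2$ when $Z=\min\{1/\varepsilon,\Gamma/L\}$ exceeds a large constant. Let $J$ be the largest integer such that

$$2^J\Delta\le\rho\qquad\text{and}\qquad D:=\lceil32\cdot4^J\ln(12M)\rceil\le\min\{\Gamma/(24k),\,M^{1/8}\}.$$

Then $4^J=\Omega(\min\{\varepsilon^{-2},\Gamma/L,(n/k)^{1/20}\})$. Since $n/k\ge\Gamma/L$, this gives $J\ge4$ and $J=\Omega(\ln Z)$.

Use the laws of Lemma 7, which are supported on $[0,\rho^2]$. The sum $\sum_d\omega_d\sqrt{p_{v,d}}$ has independent terms in $[0,2^{J+1}\Delta/D]$. Its mean is larger by at least $\Delta$ when $v=h$. By Hoeffding's inequality, a deviation of $\Delta/4$ in a given direction has probability at most

$$\exp\big(-D/(32\cdot4^J)\big)\le1/(12M).$$

A union bound over the candidates shows that the game is separating.

Since $13M^{-1/4}<1/8$, Lemmas 5–7 imply

$$\frac{8\theta^*}k+D>\frac{J\ln M}{576\Delta^2}.$$

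Finally, $D\le33(\rho/\Delta)^2\ln(12M)$, which is at most half of the right side for small $\rho_0$. Thus $\theta^*=\Omega(LJ/\Delta^2)=\Omega(L\rho^{-2}\varepsilon^{-2}\ln Z)$. ∎

## 4 Consequences

### 4.1 Equal Communities

Suppose all communities have size $n/C$. If $C\ge k$, then $\beta=(k/C)(C/n)^\alpha$. If $C\le k$, then $\beta=\Theta((k/n)^\alpha)$. Taking $\rho=\beta$ in Theorems 1 and 2 gives the following.

**Corollary 1.** Fix $\alpha$ and a ratio $\gamma\in(0,1)$, and let $k/n$ be sufficiently small. With $C$ equal communities, the worst-case number of RR sets needed for ratio $\gamma$ is

$$\Theta_{\alpha,\gamma}\big(n\ln(n/k)\max\{1,C/k\}^{1/\alpha-1}\big).$$

For example, one seed, singleton communities and $\alpha=1/2$ require $\Theta(n^2\ln n)$ RR sets.

### 4.2 FIMM

Theorem 1 of [5] claims ratio $1-1/e-\varepsilon$ with probability $1-n^{-\ell}$, for every $Q\ge2$. It requires only that the number of RR sets exceed a threshold that is

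$$O\!\left(\frac{CQ^2(k+\ell)\ln n}{\varepsilon^2(1-b_0)}\right),$$

where $b_0$ bounds the community utilities.

Fix $C,k,Q,\ell$ and $\varepsilon<1-1/e$. Take equal communities and the graphs of Theorem 2 with $\rho=\beta$. Every feasible seed set has $u_c\le kC/n+kp=O(1/n)$, so the threshold is $O(\ln n)$. FIMM is an RIS algorithm, and the proof of Theorem 2 shows that these graphs require $\Omega(n\ln n)$ RR sets. The claimed guarantee is therefore false.

One step that fails is in the appendix of [5]. It defines $\varepsilon_1'=\varepsilon_1u_c^\alpha/(1-u_c^\alpha)$ and uses $\varepsilon_1'\ge\varepsilon_1$, which holds only when $u_c^\alpha\ge1/2$.

The estimator of [5] remains useful. For $\alpha=1/2$ and $C\le L$, our optimal estimator reduces to it up to an additive constant, with a much larger $Q$ and a different allocation (Appendix A.1).

### 4.3 Monte Carlo Simulation

In the graphs $G_H$, one RR set per node determines a complete random live-edge graph. So $N$ simulations can be produced from $nN$ queries.

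Under the assumptions of Corollary 1 with $C\ge k$, an algorithm that sees only simulations therefore needs $\Omega((C/k)^{1/\alpha-1}\ln(n/k))$ of them, even for one-step cascades. For $k=1$, $C=n$ and $\alpha=1/2$, this is $\Omega(n\ln n)$. Ordinary influence needs only $O(\ln n)$ simulations in the same setting [8].

## 5 Conclusion

When the optimum is a small fraction $\rho$ of the population, a constant approximation of fair influence costs $\Theta(k\ln(n/k)\rho^{-1/\alpha})$ RR sets. The community structure enters only through the smallest possible value of $\rho$. At high accuracy and with many communities, the cost changes form at $\alpha=1/2$.

Two directions remain open here. One is the best dependence on $\varepsilon$ for polynomial-time algorithms with ratio $1-1/e-\varepsilon$, since Theorem 3 concerns ratio $1-\varepsilon$. The other is the exact dependence on accuracy for unbalanced communities at $\alpha=1/2$, and for $\Gamma<24k$ at $\alpha<1/2$. Some condition is needed in the last case: with $C=1$ the problem is ordinary influence maximization, where $\varepsilon^{-2}$ suffices [3].

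**Limitation.** The lower bounds count samples. They do not bound the running time of algorithms that read the edge probabilities and use them in other ways. The hard instances are directed graphs with small edge probabilities, and our constants are not uniform in $\alpha$.

## References

[1] D. Kempe, J. Kleinberg, É. Tardos. Maximizing the spread of influence through a social network. KDD, 2003.

[2] C. Borgs, M. Brautbar, J. Chayes, B. Lucier. Maximizing social influence in nearly optimal time. SODA, 2014.

[3] Y. Tang, Y. Shi, X. Xiao. Influence maximization in near-linear time: a martingale approach. SIGMOD, 2015.

[4] A. Rahmattalabi et al. Fair influence maximization: a welfare optimization approach. AAAI, 2021.

[5] X. Rui, Z. Wang, J. Zhao, L. Sun, W. Chen. Scalable fair influence maximization. NeurIPS, 2023. arXiv:2306.06820.

[6] S. Seddighin. Maximizing social influence in almost linear time. arXiv:2609.36236.

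[7] Z. Zhang. Budget-independent influence maximization in nearly linear time. arXiv:2609.23604.

[8] G. Sadeh, E. Cohen, H. Kaplan. Sample complexity bounds for influence maximization. ITCS, 2020.

[9] X. Rui, Z. Wang, H. Peng, W. Chen, P. S. Yu. A scalable algorithm for fair influence maximization with unbiased estimator. IEEE TKDE, 2025.

[10] X. Rui et al. Efficient approximation algorithms for fair influence maximization under maximin constraint. arXiv:2509.26579.

[11] Q. Fang et al. Scalable fair influence blocking maximization via approximately monotonic submodular optimization. arXiv:2601.22584.

[12] J. Wästlund. Functions arising by coin flipping. Technical report, KTH, 1999.

[13] L. Mendo. An asymptotically optimal Bernoulli factory for certain functions that can be expressed as power series. Stochastic Processes and their Applications, 2019.

[14] M. B. Giles. Multilevel Monte Carlo path simulation. Operations Research, 2008.

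[15] J. Jiao, K. Venkat, Y. Han, T. Weissman. Minimax estimation of functionals of discrete distributions. IEEE Transactions on Information Theory, 2015.

[16] J. C. H. Lee, P. Valiant. Uncertainty about uncertainty: optimal adaptive algorithms for estimating mixtures of unknown coins. SODA, 2021.

[17] G. L. Nemhauser, L. A. Wolsey, M. L. Fisher. An analysis of approximations for maximizing submodular set functions I. Mathematical Programming, 1978.

## Appendix A: Proofs

### A.1 Proof of Lemma 2

Let $A=20L/\varepsilon^2$, and let $J\ge0$ be the largest integer with $2^{-J\alpha}\ge\varepsilon\rho$. For $0\le j\le J$, put

$$x_j=2^j\rho^{1/\alpha}\le\varepsilon^{-1/\alpha},\qquad\nu_j=\min\{x_j^{-\alpha},x_j^{-2\alpha}\}\ge\varepsilon^2.$$

We will choose functions $g_j$ that vanish for $t\ge2^{j+1}$ and satisfy

$$0\le g_j\le2^{-j\alpha}=\rho x_j^{-\alpha},\qquad0\le g-\sum_jg_j\le g(2^{J+1})<\varepsilon\rho.$$

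At level $j$, draw $m_j\ge A\nu_j$ independent chains of length $2^{j+1}$. Let $\hat f(S)$ be the sum over $j$ of the empirical means of $g_j(T)$. By Lemma 1, its bias is at most $\varepsilon\rho$.

Fix $S$ and write $f=f(S)$. One chain contributes at most $\rho x_j^{-\alpha}/(A\nu_j)\le\rho/(A\varepsilon)$. Considering $x_j\le1$ and $x_j>1$ separately gives

$$g_j^2\le\rho\nu_j\big(g_j+\rho\,\mathbf 1[g_j>0]\big).\tag{3}$$

Each construction below has variance at most $\rho(\rho+f)/A$. Bernstein's inequality then bounds the probability of a deviation $\varepsilon(\rho+f)$ from the mean by

$$2\exp(-3\varepsilon^2A/8)=2e^{-7.5L}.$$

The union over all seed sets has probability at most $\frac12e^{-4L}$.

**Disjoint pieces.** Take $g_j(t)=g(t)\mathbf 1[2^j\le t<2^{j+1}]$ and $m_j=\lceil A\nu_j\rceil$. The supports are disjoint, so (3) gives $\sum_j\mathbb E g_j(T)^2/m_j\le\rho(f+\rho)/A$.

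The number of RR sets is at most

$$4A\rho^{-1/\alpha}\sum_j\nu_jx_j,\qquad\text{where }\nu_jx_j=\min\{x_j^{1-\alpha},x_j^{1-2\alpha}\}.$$

The sum is $O(1)$ for $\alpha>1/2$, $O(\ln(2/\varepsilon))$ for $\alpha=1/2$, and $O(\varepsilon^{2-1/\alpha})$ for $\alpha<1/2$. This proves the first claim unless $\alpha=1/2$ and $C\le L/\varepsilon$.

**Coverage pieces.** Take

$$g_j(t)=\sum_{s=2^j}^{2^{j+1}-1}a_s\mathbf 1[t\le s],\qquad I=\sum_j\sqrt{\nu_jx_j},\qquad m_j=\Big\lceil AI\sqrt{\nu_j/x_j}\Big\rceil\ge A\nu_j.$$

The event $T\le s$ says that $S$ meets the union of the first $s$ RR sets. Thus $\hat f$ is a weighted coverage function. By (3), the variance is at most $\rho(f+\rho)\sum_j\nu_j/m_j\le\rho(f+\rho)/A$.

The number of RR sets is at most $4A\rho^{-1/\alpha}I^2$. In the three cases, $I^2$ is $O(1)$, $O(\ln^2(2/\varepsilon))$ and $O(\varepsilon^{2-1/\alpha})$. This proves the second claim.

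**The case $\alpha=1/2$ and $C\le L/\varepsilon$.** Let $B=K_0L/(\varepsilon\rho)^2\ge C$, where $K_0$ is a large absolute constant. Put $j_0=\lfloor\log_2(B/C)\rfloor$ and $Q=2^{j_0}-1$. Split

$$g(t)=\sum_{s\le Q}a_s\mathbf 1[t\le s]+\min\{g(t),g(Q+1)\}.\tag{4}$$

If $j_0>J$, the second term is less than $\varepsilon\rho$ and we drop it. Otherwise we estimate it by disjoint pieces at levels $j_0,\dots,J$, with the first piece replaced by $\min\{g(t),g(Q+1)\}\mathbf 1[t<2^{j_0+1}]$. The analysis above still applies. Since $\nu_jx_j\le1$ and $2^{J-j_0}\le2C/(K_0L)$, the cost is $O(A\rho^{-2}\ln(2+C/L))$.

For the first term of (4), we use the estimator of [5]. Draw $\theta_c=\lceil B(w_c+1/C)\rceil\ge Q$ RR sets with uniform roots in each community $c$. This takes at most $3B$ sets. If $X_c$ of those in community $c$ meet $S$, use $\sum_cw_c\phi_c(X_c)$, where

$$\phi_c(x)=\sum_{s\le Q}a_s\left[1-\binom{\theta_c-x}{s}\Big/\binom{\theta_c}{s}\right].$$

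The bracket is the probability that a random $s$-subset of the samples contains one of $x$ marked samples. Its expectation at $x=X_c$ is $1-(1-u_c)^s$, so the estimator is unbiased for the mean of the first term.

The bracket is nondecreasing and concave in $x$, and it vanishes at zero. It is at most $\min\{1,sx/\theta_c\}\le2(1-(1-x/\theta_c)^s)$. By (1), $\phi_c(x)\le2\sqrt{x/\theta_c}$. For $x<x'$, concavity gives

$$0\le\phi_c(x')-\phi_c(x)\le\phi_c(x')\frac{x'-x}{x'}\le4\Big(\sqrt{x'/\theta_c}-\sqrt{x/\theta_c}\Big).$$

Hence $\phi_c$ extends to a 4-Lipschitz function of $\sqrt{x/\theta_c}$.

The relative entropy of $\mathrm{Bernoulli}(a)$ from $\mathrm{Bernoulli}(u)$ is at least $(\sqrt a-\sqrt u)^2$. The Chernoff bound therefore gives

$$\Pr\Big[\big|\sqrt{X_c/\theta_c}-\sqrt{u_c}\big|\ge z\Big]\le2e^{-\theta_cz^2}.$$

It follows that $\phi_c(X_c)$, centered at its mean, is sub-Gaussian with variance proxy $O(1/\theta_c)$. By independence, the weighted sum has proxy $O(\sum_cw_c^2/\theta_c)=O(1/B)$.

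For large $K_0$, this sum deviates by $\varepsilon\rho$ with probability at most $2e^{-7.5L}$. A second union bound and the sum of the three errors give (2). ∎

### A.2 Proof of Lemma 4

Call a community *large* if $n_c>n/(24k)$. Since $\Gamma<24k$, the large communities have total mass at least $1/2$. We can place $k$ seeds in them with at most $\lceil2kn_c/n\rceil\le26kn_c/n$ seeds in each. Hence $\beta\ge(k/n)(26k/n)^{\alpha-1}$, and so

$$k/n=O(\rho^{1/\alpha}).\tag{5}$$

In each large community, take $\lceil n_c/2\rceil$ candidates and make the remaining nodes targets. Set

$$(kq)^\alpha=60\rho,\qquad p=(1+K_1\varepsilon)q,\qquad(4\lambda)^\alpha=1/60.$$

The constant $K_1$ is chosen below. We take $\varepsilon_0\le1/K_1$ and $\rho_0$ small, so that $p\le2q$ and $kp\le1/2$.

The targets have mass at least $1/6$. The estimates in the proof of Theorem 2 give $5\rho\le f^*\le121\rho$ in every $G_H$. A set with fewer than $2\lambda k$ candidates has value at most $\beta+(4\lambda kq)^\alpha\le2\rho$. Thus every $(1-\varepsilon)$-optimal set contains at least $2\lambda k$ candidates.

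**The planted set.** Let $f^+$ be the objective in $G_W$, where every edge has probability $p$. Let $S^+$ maximize $f^+$, and suppose it has $k_c$ candidates in community $c$. We claim that $k_c\le74kn_c/n$.

Suppose not. By averaging, some large community $c'$ has seed fraction at most $2k/n$. Move one candidate seed from $c$ to an unseeded candidate in $c'$. The activation probability $\pi$ of an unseeded target does not change. After the move,

$$u_c\ge\frac\pi2+\frac{k_c-2}{n_c}>\frac\pi2+\frac{26k}n>u_{c'}.$$

By concavity, the move loses at most $\frac\alpha nu_c^{\alpha-1}$ and gains at least $\frac\alpha nu_{c'}^{\alpha-1}$. This contradicts optimality and proves the claim.

Let $H$ contain $k_c$ uniformly chosen candidates from each large community, independently across communities. It satisfies the hypothesis of Lemma 3 with $\kappa=148$. In $G_H$ we have $f\le f^+$, and the set $H\cup(S^+\setminus W)$ has value $f^+(S^+)$. Hence $f^*=\max_{|S|\le k}f^+(S)$.

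**The cost of missing $H$.** Suppose $S$ contains at least $\lambda k$ candidates outside $H$. Passing from $G_W$ to $G_H$ lowers the activation probability of each unseeded target by at least

$$\lambda k(p-q)(1-p)^k\ge\lambda K_1\varepsilon kq/2.$$

The large communities whose seed fraction is at most $4k/n$ have total mass at least $1/4$. In each of them, at least a quarter of the nodes are unseeded targets. Their utilities in $G_W$ are at most $4k/n+2kq$, which is $O(kq)$ by (5). By concavity,

$$f^*-f(S)\ge f^+(S)-f(S)\ge\frac\alpha{16}\Big(\frac{4k}n+2kq\Big)^{\alpha-1}\frac{\lambda K_1\varepsilon kq}2=\Omega(K_1\varepsilon\rho).$$

The implicit constant does not depend on $K_1$. Choose $K_1$ so that this loss exceeds $121\varepsilon\rho$. Every $(1-\varepsilon)$-optimal set then has $|S\cap H|\ge\lambda k$. Lemma 3 gives

$$N=\Omega\big(\ln(n/k)/(\varepsilon^2q)\big)=\Omega(L\rho^{-1/\alpha}\varepsilon^{-2}).\qquad∎$$

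### A.3 Proof of Lemma 5

**The graph.** The communities of mass at most $1/\Gamma\le1/(24kD)$ have total mass at least $1/2$. Greedily form $3k$ disjoint unions of them, each with mass in $[\frac1{12k},\frac1{6k}]$. Arrange these into $k$ *blocks*, each consisting of a home part, a reward part and a test part.

In each home part, choose $M$ candidates whose communities all have the same size. This is immediate if some community there has at least $M$ nodes. Otherwise it follows by pigeonhole, because there are fewer than $M$ distinct sizes and at least $M^2$ nodes.

Join each candidate of block $i$ to every node of its reward part $R_i$ with probability $r_i$, where $w(R_i)r_i^\alpha=K\rho/k$. This is possible when $12K\rho\le1$.

Inside the test part of block $i$, greedily form disjoint unions of communities $U_{i,1},\dots,U_{i,D}$, each with mass in $[\frac1{24kD},\frac1{12kD}]$. Draw an independent copy of the game for this block, with hidden candidate $h_i$. Join each of its candidates $v$ to every node of $U_{i,d}$ with probability $p_{v,d}$. There are no other edges.

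For a candidate $v$ of block $i$, put

$$\tau(v)=\sum_dw(U_{i,d})p_{v,d}^\alpha\le\rho/(12k).$$

Call the block *separated* if $\tau(h_i)-\tau(v)\ge\Delta/(48k)$ for all its other candidates $v$. Taking $\omega_d=24k\,w(U_{i,d})$ shows that this has probability at least $11/12$.

**Good solutions use most blocks once.** Call a block *clean* for $S$ if it contains exactly one seed and that seed is a candidate. Let $z$ be the number of clean blocks.

Suppose block $i$ has $s_i$ seeds, of which $t_i$ are candidates. If it is not clean, then $s_i\ge2$ or $t_i=0$, so $t_i^\alpha\le2^{\alpha-1}s_i$. Subadditivity gives

$$f(S)\le\beta+\frac\rho{12}+\frac{K\rho}k\sum_it_i^\alpha\le\frac{13}{12}\rho+K\rho-8\rho\,\frac{k-z}k.$$

One candidate per block has value at least $K\rho$, so $K\rho\le f^*\le(K+2)\rho$. For $\varepsilon\le1/(2K)$, a $(1-\varepsilon)$-optimal set has $f(S)\ge K\rho-\rho/2$. It therefore has $z\ge3k/4$.

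**Good solutions find many hidden candidates.** Consider a clean, separated block whose seed is not $h_i$. Replacing that seed by $h_i$ preserves the contributions of the home and reward parts, and gains at least $\Delta/(48k)$. These gains add across blocks. A $(1-\varepsilon)$-optimal set thus has at most $48k\varepsilon(K+2)\rho/\Delta=k/4$ such blocks.

Call a block *solved* if it is clean with seed $h_i$. When the algorithm succeeds, at least $k/2$ blocks are solved or not separated. The expected number of solved blocks is therefore at least $\frac23\cdot\frac k2-\frac k{12}=\frac k4$.

**The player.** Embed the given game in a uniformly random block, generate the other blocks, and run an optimal RIS algorithm. A query in a test group of the chosen block costs one game query. Every other query can be simulated for free. If the chosen block is clean, name its seed.

The index of the chosen block is independent of the simulated instance and run. So this block is solved with probability at least $1/4$, and it receives at most $\theta^*/k$ queries in expectation. Abort before exceeding $8\theta^*/k$ game queries. By Markov's inequality, this loses probability at most $1/8$. ∎

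### A.4 Proof of Lemma 6

We may assume that the player is deterministic. Let it fetch the answers for each group in batches of $b=\lfloor N/D\rfloor+1$. It then needs at most $N/b+D\le2D$ batches, and we pad to exactly $2D$. The groups chosen form a data-dependent *schedule* $\hat\sigma\in[D]^{2D}$.

Draw all possible answers in advance, as a table with one row per candidate. Let $P_v$ be the law of the table when $h=v$. Let $P_0$ be its law when all biases come from $\mu_0$. The rows are independent under $P_0$.

For a fixed schedule $\sigma$, let $\Lambda_v^\sigma(s)$ be the likelihood ratio of $P_v$ to $P_0$ on the first $s$ batches. It depends only on row $v$ and is a $P_0$-martingale. It is a product over groups of factors in $[1/2,2]$, so one batch multiplies it by at most $4$.

If $\sigma$ takes $t_d$ answers from group $d$, then

$$\mathbb E_0\,\Lambda_v^\sigma(2D)^2=\prod_d\big(1+\chi^2(t_d)\big)\le e^{2Db\xi}\le M^{1/4}.$$

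Let $E_v^\sigma$ be the event that $\Lambda_v^\sigma(s)>\sqrt M$ for some $s$. Doob's inequality gives $P_0(E_v^\sigma)\le M^{-3/4}$.

The count $Y_\sigma=\sum_v\mathbf 1[E_v^\sigma]$ is a sum of independent indicators, so $\mathbb E_0e^{Y_\sigma}\le\exp(2M^{1/4})$. Consequently,

$$\mathbb E_0Y_{\hat\sigma}\le\mathbb E_0\max_\sigma Y_\sigma\le\ln\sum_\sigma\mathbb E_0e^{Y_\sigma}\le2D\ln D+2M^{1/4}\le3M^{1/4}.\tag{6}$$

A transcript of the adaptive run determines which table entries were read. Its probability is the probability that those entries have the recorded values. Its likelihood ratio after $s$ batches is therefore $\Lambda_v^{\hat\sigma}(s)$.

When this ratio first exceeds $\sqrt M$, it is at most $4\sqrt M$. Summing over transcripts stopped at that moment gives

$$P_v(E_v^{\hat\sigma})\le4\sqrt M\,P_0(E_v^{\hat\sigma}).$$

Summing over complete transcripts in which it never exceeds $\sqrt M$ gives

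$$P_v(\text{output }v,\text{ and not }E_v^{\hat\sigma})\le\sqrt M\,P_0(\text{output }v).$$

Add these bounds and average over $v$. By (6), the winning probability is at most $M^{-1/2}(12M^{1/4}+1)\le13M^{-1/4}$. ∎

### A.5 Proof of Lemma 7

The ratio $\mu_1/\mu_0$ equals $1+2^{1-j}$ at $p_j$, and lies in $[1-2/J,1]$ at zero. Also $2^{-j}\sqrt{p_j}=\Delta$. This proves the first two claims.

Fix $t\ge1$. The number of heads is a sufficient statistic, so we compute $\chi^2(t)$ from it. Let $b_j$ be the probability mass function of $\mathrm{Binomial}(t,p_j)$, and put $\lambda_j=tp_j$. Then $2^{-j}=\Delta\sqrt{t/\lambda_j}$.

The outcome of zero heads has probability at least $1/2$ under $\mu_0$. Its probabilities under the two laws differ by at most

$$\frac1J\sum_j2^{-j}\min\{1,\lambda_j\}=\frac{\Delta\sqrt t}J\sum_j\min\{\lambda_j^{-1/2},\lambda_j^{1/2}\}\le\frac{4\Delta\sqrt t}J.$$

It therefore contributes at most $32\Delta^2t/J^2\le8\Delta^2t/J$.

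For the other outcomes, define the norm

$$\|z\|^2=\sum_{x=1}^t\frac{z(x)^2}{\sum_jb_j(x)}.$$

Their total contribution is exactly

$$\frac{2\Delta^2t}J\Big\|\sum_j\lambda_j^{-1/2}b_j\Big\|^2.\tag{7}$$

We bound this norm by the triangle inequality. Since $\|b_j\|\le1$, the indices with $\lambda_j>1/2$ contribute at most $2\sqrt2$.

If other indices exist, let $j^*$ be the largest of them. For $j\le j^*$ and $x\ge1$,

$$\frac{b_j(x)}{b_{j^*}(x)}\le\frac{4^{j-j^*}}{(1-p_{j^*})^t}\le2\cdot4^{j-j^*}.$$

Since $\sum_{x\ge1}b_j(x)\le\lambda_j$, we obtain $\lambda_j^{-1/2}\|b_j\|\le\sqrt2\cdot2^{j-j^*}$. These indices also contribute at most $2\sqrt2$.

Thus (7) is at most $64\Delta^2t/J$. Adding the contribution of zero heads gives $\chi^2(t)\le72\Delta^2t/J$. ∎
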